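\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KR}{\mathcal{R}}
\newcommand{\IR}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Translation and Scale Invariance in Adversarial Online Learning with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much regret it costs to be invariant under translations and scalings of the losses. For expert advice and for multi-armed bandits, the cost is known to be a constant factor. We show that in general it is polynomial, and we determine it for every finite problem in a broad model of partial feedback. Up to universal constants and an additive term, the invariant minimax regret is the known-range minimax regret plus an explicit one-round quantity, which measures the cost of tracking the smallest loss. We also identify the largest possible cost: a known-range rate $T^{\beta}$ always yields an invariant rate $T^{1/(2-\beta)}$, and this is tight for every $\beta\in[1/2,1]$. The cost appears in a standard problem. With $M$ arms and feedback graphs of independence number at most $\alpha\geq2$ that are disclosed after each round, the known-range regret is $O(\sqrt{\alpha T\log M})$, whereas the invariant regret is $\Theta(\min\{\alpha^{1/3}T^{2/3},\sqrt{MT}\})$.
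\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Preliminaries}
In online learning, a learner makes a sequence of decisions and is compared with the best decision in hindsight \cite{cesabook,banditbook}. The difference between the two cumulative losses is the regret. Most guarantees assume that the losses lie in $[0,1]$. In applications such as advertising, routing and trading, the losses come in arbitrary units, and no interval containing them may be known. One then wants an algorithm whose decisions do not change under a positive affine map of the losses, and whose regret is proportional to their unknown range $D$. We ask whether such an algorithm can always match one that is told the range.

\subsection{Adversarial Learning with Partial Feedback}
With $M$ arms, $T$ rounds and losses in $[0,1]$, the minimax regret has order $\sqrt{T\log M}$ when all losses are observed \cite{cesabook}. It has order $\sqrt{MT}$ when only the selected loss is observed \cite{auer,audibert}.

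Many models lie between these two. In graph feedback \cite{mannor}, an arm also reveals the losses of its neighbors. For undirected graphs with independence number at most $\alpha$, Exp3-SET has regret at most $\sqrt{2\alpha T\log M}$, even if the graphs change and each is disclosed only after the selection \cite{alon}; see also \cite{kocak}. Other examples are bandits with expert advice \cite{auer}, semi-bandits \cite{banditbook} and bandits with mediator feedback \cite{eldowa}. In all of them the learner sees its own loss, and the regret can be far below that of a bandit algorithm run on the decisions.

\subsection{Regret Bounds for an Unknown Loss Range}
Under full information, invariance costs a constant factor \cite{cesa2007,derooij}. For bandits, Hadiji and Stoltz \cite{hadiji} obtain regret $O(D\sqrt{MT\log M})$ and also treat linear bandits. Gokcesu and Gokcesu \cite{gokcesu} obtain invariant bounds against general classes of arm sequences, and Putta and Agrawal \cite{putta} obtain data-dependent bounds. Chen and Zhang \cite{chen} remove the logarithm for an unknown scale, which answers a question of \cite{hadiji}. These results proceed one problem at a time, and each recovers the known-range rate up to logarithms.

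The known negative results concern stronger demands. A bandit algorithm cannot adapt to the range within each round \cite{gerchinovitz}. Without the range, it cannot combine the usual stochastic and worst-case rates \cite{hadiji}. In stochastic convex optimization, there is a polynomial price when both the gradient scale and the distance to the optimum are unknown \cite{carmon}. To our knowledge, it was open whether an unknown range alone can raise the worst-case regret by a polynomial factor in problems such as those above. We also know of no general upper bound on the increase.

\subsection{Contributions and Organization}
Our starting point is an idea of \cite{gokcesu}. There, the losses are measured from the smallest loss observed so far. The resulting error is the amount by which this running minimum lags behind the competitor's losses, and uniform exploration bounds it \cite[Lemma 6]{gokcesu}. We show that, for general feedback, controlling this lag is both sufficient and necessary for invariance. This gives the following results.
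\begin{enumerate}
\item We characterize the invariant minimax regret of every problem in our model (Theorem \ref{thm:char}).
\item We give an explicit reduction from any known-range algorithm (Theorem \ref{thm:blind}). It turns the rate $T^\beta$ into $T^{1/(2-\beta)}$, which is optimal up to constants (Theorem \ref{thm:price}).
\item We find the invariant minimax regret for feedback graphs up to constants (Theorem \ref{thm:graph}). The best earlier upper bound we know of is the bandit bound, and the best earlier lower bound is the known-range one.
\end{enumerate}

Section \ref{sec:problem} defines the model and Section \ref{sec:method} gives the algorithm. Section \ref{sec:regret} designs its exploration and proves the characterization. Section \ref{sec:price} evaluates the price, and Section \ref{sec:conc} discusses consequences and limits.

\section{Problem Description}\label{sec:problem}
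A problem has $M$ arms, $N$ decisions and a finite set of contexts. For each decision $i$ and context $x$, it specifies a known, finitely supported law of an outcome $(u,O)$. Here $u$ is a probability vector on the arms, and $O$ is a set of arms containing the support of $u$. We say that the arms in the support are \emph{charged} and the arms in $O$ are \emph{observed}. We write $\bar u(i,x)$ for the mean of $u$.

In round $t$, the adversary chooses a context $x_t$ and a loss vector $l_t\in\mathbb{R}^M$. It may use the past decisions, the past outcomes and a private random seed. Simultaneously, the learner selects a decision $i_t$. The outcome $(u_t,O_t)$ is drawn from the law given by $(i_t,x_t)$, and the learner pays $\ip{u_t}{l_t}$. It then sees $x_t$, the outcome, and $l_{t,m}$ for $m\in O_t$. The horizon $T$ is known. The regret against a competing decision $s$ is
\begin{align}
R_T(s)\triangleq\sum_{t=1}^T\ip{u_t-\bar u(s,x_t)}{l_t}.
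\end{align}
For example, in graph feedback the context is a graph, and decision $i$ charges arm $i$ and observes its closed neighborhood.

The known-range minimax regret is
\begin{align}
\KR_T\triangleq\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_s\E[R_T(s)],
\end{align}
where all losses lie in $[0,1]$. The invariant minimax regret is
\begin{align}
\IR_T\triangleq\inf_{\text{learner}}\ \sup_{B<A}\ \sup_{\text{adversary}}\ \max_s\frac{\E[R_T(s)]}{A-B},
\end{align}
where all losses lie in $[B,A]$. We set $D\triangleq A-B$. Clearly $\IR_T\geq\KR_T\geq0$. Our algorithms are exactly invariant under positive affine maps. Our lower bounds apply to every learner that is not told the range.

\section{The Algorithm}\label{sec:method}

\begin{algorithm}[!t]
\caption{Invariant Algorithm for Partial Feedback}\label{alg:main}
\small
\begin{algorithmic}[1]
\STATE Select any $i_1$, compute $\psi_1,\chi_1$ and open an epoch
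\FOR{$t=2$ \TO $T$}
\STATE Get $p_t$ from the base algorithm and $\mu_t$ from the explorer
\STATE Draw $\xi_t\sim\mathrm{Bernoulli}(\epsilon)$ independently
\STATE Select $i_t\sim\mu_t$ if $\xi_t=1$, and $i_t\sim p_t$ otherwise
\STATE Compute $\phi_{t,m}$ for $m\in O_t$ by \eqref{eq:phi}
\STATE If $\xi_t=0$, update the base algorithm with these losses
\STATE Update the explorer, $\psi_t$ and $\chi_t$
\IF{an observed loss lies outside the window}
\STATE Open a new epoch and restart the base algorithm
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm combines the running minimum of \cite{gokcesu} with clipping, which was used for unknown scales in \cite{cutkosky,hadiji,chen}. It is summarized in Algorithm \ref{alg:main}.

\subsection{Running Extremes to Normalize the Losses}
Let $\psi_t$ and $\chi_t$ be the smallest and largest losses observed in rounds $1,\ldots,t$. We divide the rounds $2,\ldots,T$ into epochs. An epoch opened at the end of round $t$ has the window
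\begin{align}
[b,b+w]\triangleq[\psi_t-(\chi_t-\psi_t),\ \chi_t+(\chi_t-\psi_t)].
\end{align}
It ends after the first round in which a loss outside the window is observed. Let $c_{t,m}$ be the point of the current window closest to $l_{t,m}$. The normalized losses are
\begin{align}
\phi_{t,m}\triangleq(c_{t,m}-b)/w\in[0,1],\label{eq:phi}
\end{align}
with $\phi_{t,m}\triangleq0$ if $w=0$. A positive affine map of the losses changes neither $\phi_t$ nor the epochs. The algorithm uses the losses in no other way, so it is invariant.

\subsection{Mixture with an Exploration Distribution}
Each epoch runs a fresh copy of a \emph{base algorithm}, which has regret at most $\KR_T$ on $[0,1]$ losses. If the infimum defining $\KR_T$ is not attained, we add an arbitrarily small constant and let it vanish in the final bounds. The decision is drawn from
\begin{align}
q_t=(1-\epsilon)p_t+\epsilon\mu_t,
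\end{align}
where $p_t$ is the law of the next decision of the base algorithm given its own history. In \cite{gokcesu}, $\mu_t$ is uniform. Here that choice would give a bound of order $\sqrt{NT}$, which loses the benefit of side observations. We therefore design $\mu_t$ in the next section.

\section{Exploration Design and Regret Analysis}\label{sec:regret}
We first reduce the regret to the lag of the running minimum. We then give two designs of the exploration, and a lower bound that matches the second.

\subsection{Notations and Definitions}
\begin{enumerate}
\item $\log$ is the natural logarithm, and $(y)_+\triangleq\max(y,0)$.
\item For a set $Z$ of arms, $\one_Z$ is its indicator vector and $u(Z)\triangleq\ip{u}{\one_Z}$. The all-ones vector is $\one$.
\item For a fixed competitor $s$, $\bar u_t\triangleq\bar u(s,x_t)$.
\item The \emph{lag} is $\Lambda_T\triangleq\sum_{t=2}^T\sum_m\bar u_{t,m}(\psi_{t-1}-l_{t,m})_+$.
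\item For a level $z$, let $Z_t\triangleq\{m:l_{t,m}<z\}$. Let $\tau$ be the first $t\geq2$ with $O_t\cap Z_t\neq\emptyset$, or $T$ if there is none. The \emph{lag at level $z$} is $L(z)\triangleq\sum_{t=2}^{\tau}\bar u_t(Z_t)$.
\item $o(\mu,x,Z)$ is the probability that $O\cap Z\neq\emptyset$ in context $x$ when the decision is drawn from $\mu$.
\item For $C>0$, the \emph{uncovered mass} of $s$ is
\begin{align*}
\delta_C(s,\mu,x)\triangleq\max_Z\big[\bar u(s,x)(Z)-C\,o(\mu,x,Z)\big].
\end{align*}
It lies in $[0,1]$ and is convex and continuous in $\mu$. Related notions of coverage are used in reward-free exploration \cite{amortila}.
\item For a finitely supported law $\lambda$ of pairs $(x,l)$ with $l\in[0,1]^M$, let $\ell_\lambda(i)\triangleq\E_\lambda\ip{\bar u(i,x)}{l}$ and
\begin{align*}
g_\lambda(\mu)\triangleq\sum_i\mu(i)\ell_\lambda(i)-\min_i\ell_\lambda(i).
\end{align*}
\item The \emph{tracking cost} $\Phi_T$ is defined by
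\begin{align*}
\Gamma(C)&\triangleq\sup_\lambda\min_\mu\max\Big\{g_\lambda(\mu),\max_s\E_\lambda\delta_C(s,\mu,x)\Big\},\\
\Phi_T&\triangleq\inf_{C\geq1}\max\{C,\ T\,\Gamma(C)\}.
\end{align*}
Note that $\Gamma(C)\leq1$ and $\Phi_T\leq T$.
\item A problem is \emph{separated} if, in some context, two decisions have mean charges $\bar u$ with disjoint supports.
\end{enumerate}

Thus $\Gamma(C)$ is small when, for every law of a single round, some nearly optimal mixture of decisions also covers every competitor.

We use two facts about known-range algorithms. First, their guarantees survive early stopping, because the adversary may continue with zero losses. Second, they survive being consulted only on rounds chosen by independent coins. In that case the true adversary, the coins and the rest of our algorithm together form a valid adversary.

\subsection{Performance Analysis}
\begin{lemma}\label{lem:decomp}
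Suppose that in every epoch, conditionally on everything before it, the sum of $\ip{u_t-\bar u_t}{\phi_t}$ over the epoch has expectation at most $\rho\geq0$. Then
\begin{align*}
\E[R_T(s)]\leq D(6\rho+2)+\E[\Lambda_T].
\end{align*}
\begin{proof}
Round $1$ contributes at most $D$. For $t\geq2$, we write
\begin{align}
\ip{u_t-\bar u_t}{l_t}={}&w\ip{u_t-\bar u_t}{\phi_t}\nonumber\\
&+\ip{u_t}{l_t-c_t}+\ip{\bar u_t}{c_t-l_t}.
\end{align}
The width $w$ is fixed when its epoch opens. It is at most $3D$, and it at least doubles from each epoch to the next. The widths therefore sum to at most $6D$, and the first terms contribute at most $6D\rho$ in expectation.

The window of round $t$ contains $[\psi_{t-1},\chi_{t-1}]$. Every charged arm $m$ is observed, so it satisfies
\begin{align}
l_{t,m}-c_{t,m}\leq(l_{t,m}-\chi_{t-1})_+\leq\chi_t-\chi_{t-1}.
\end{align}
Hence the second terms sum to at most $D$. Finally, $c_{t,m}-l_{t,m}\leq(\psi_{t-1}-l_{t,m})_+$ for every $m$, so the third terms sum to at most $\Lambda_T$.
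\end{proof}
\end{lemma}

\begin{lemma}\label{lem:levels}
We have $\E[\Lambda_T]\leq D\sup_z\E[L(z)]$.
\begin{proof}
For every $t\geq2$ and $m$,
\begin{align}
(\psi_{t-1}-l_{t,m})_+=\int_B^A 1\{l_{t,m}<z\leq\psi_{t-1}\}\,dz.
\end{align}
If $z\leq\psi_{t-1}$, then no loss below $z$ was observed before round $t$, so $t\leq\tau$. Multiplying by $\bar u_{t,m}$ and summing gives $\Lambda_T\leq\int_B^AL(z)\,dz$.
\end{proof}
\end{lemma}

Lemma \ref{lem:levels} removes the magnitudes of the losses from the exploration problem. Whatever the sets $Z_t$ are, we must observe one of them before the competitor has put much mass on them.

\subsection{Designing the Exploration $\mu_t$ from a Blind Copy}
Fix an integer $n\in[1,T]$ and set $\epsilon=n/T$. The explorer is an $n$-round algorithm with regret at most $\KR_n$ on $[0,1]$ losses. It is consulted and updated only when $\xi_t=1$, and it is restarted after every $n$ uses, regardless of the epochs. It receives the true contexts and outcomes, but it is told that every observed loss equals $1$. Running a learner on a random subset of the rounds is familiar from model selection \cite{maillard}. Here we also withhold the losses, so that one copy serves all levels $z$ at once.

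\begin{lemma}\label{lem:blind}
With this design, $\E[L(z)]\leq(T/n)(2\KR_n+1)$ for every $z$.
\begin{proof}
Define $l'_t=\one-\one_{Z_t}$ for $t\leq\tau$, and $l'_t=0$ afterwards. Before round $\tau$, every observed entry of $l'_t$ equals $1$. Up to and including round $\tau$, the explorer therefore decides exactly as it would against $l'$.

Each of its runs has conditional expected regret at most $\KR_n$ on $l'$. The expected number of runs is at most $1+\epsilon T/n=2$. Hence
\begin{align}
\E\sum_{t=2}^{\tau}\xi_t\big(\bar u_t(Z_t)-u_t(Z_t)\big)\leq2\KR_n.
\end{align}
We have $u_t(Z_t)=0$ for $t<\tau$, so the subtracted terms total at most $1$. The coin $\xi_t$ is independent of $1\{t\leq\tau\}\bar u_t(Z_t)$. Thus $\epsilon\E[L(z)]\leq2\KR_n+1$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:blind}
For every problem and every integer $n\in[1,T]$,
\begin{align*}
\IR_T\leq6n+\frac{T}{n}\left(14\KR_n+3\right).
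\end{align*}
\begin{proof}
Each exploration round adds at most $1$ to the regret on $\phi$. So Lemma \ref{lem:decomp} applies with $\rho=\KR_T+n$. Lemmas \ref{lem:levels} and \ref{lem:blind} then give
\begin{align}
\IR_T\leq6\KR_T+6n+2+(T/n)(2\KR_n+1).
\end{align}
Restarting an $n$-round algorithm shows that $\KR_T\leq\lceil T/n\rceil\KR_n\leq2(T/n)\KR_n$, and the claim follows.
\end{proof}
\end{theorem}

The proof applies to any known-range algorithm, with its guarantee in place of $\KR_n$. The reduction makes one call to that algorithm per round.

\subsection{Designing the Exploration $\mu_t$ from the Tracking Cost}
The blind copy pays for every exploration round, although exploration may be cheap in a given problem. Our second design accounts for this. Fix $C\geq1$ and set
\begin{align}
\epsilon=1/2,\qquad\gamma\triangleq\max\{\Gamma(C),T^{-1/2}\}\leq1.
\end{align}
We keep a weight for each competitor, and never reset it:
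\begin{align}
\omega_{2,s}=1/N,\qquad\omega_{t+1,s}=\omega_{t,s}\,2^{\delta_C(s,\mu_t,x_t)}e^{-2\gamma}.
\end{align}
Let $W_t\triangleq\sum_s\omega_{t,s}$ and $\nu_t(s)\triangleq\omega_{t,s}/W_t$. Since $2^y\leq1+y$ on $[0,1]$,
\begin{align}
W_{t+1}\leq W_te^{-2\gamma}\Big(1+\sum_s\nu_t(s)\delta_C(s,\mu_t,x_t)\Big).\label{eq:W}
\end{align}

\begin{lemma}\label{lem:guard}
For every distribution $\nu$ on the decisions, there is a $\mu$ with $\sum_s\nu(s)\delta_C(s,\mu,x)\leq\gamma$ for all contexts $x$.
\begin{proof}
For a law $\lambda$ on the contexts, $\E_\lambda\sum_s\nu(s)\delta_C(s,\mu,x)$ is convex in $\mu$ and linear in $\lambda$. For each $\lambda$, its minimum over $\mu$ is at most $\Gamma(C)$. The minimax theorem gives the claim.
\end{proof}
\end{lemma}

We call such a $\mu$ a \emph{guard} for $\nu$. Whenever $W_t>1$, we let $\mu_t$ be a guard for $\nu_t$. This rule alone bounds the lag.

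\begin{lemma}\label{lem:cover}
However $\mu_t$ is chosen when $W_t\leq1$, we always have $W_t\leq2$, and for every $z$,
\begin{align*}
\E[L(z)]\leq2C+3\gamma T+2\log(2N).
\end{align*}
\begin{proof}
By \eqref{eq:W}, $W_t\leq1$ implies $W_{t+1}\leq2$, and $W_t>1$ implies $W_{t+1}\leq W_t$. Hence $W_t\leq2$ throughout. From $\omega_{T+1,s}\leq2$ we get
\begin{align}
\sum_{t=2}^T\delta_C(s,\mu_t,x_t)\leq\frac{2\gamma T+\log(2N)}{\log2}.\label{eq:sumdelta}
\end{align}
By the definition of the uncovered mass,
\begin{align}
\bar u_t(Z_t)\leq\delta_C(s,\mu_t,x_t)+C\,o(\mu_t,x_t,Z_t).\label{eq:split}
\end{align}
Given everything that precedes the coin $\xi_t$, the event $O_t\cap Z_t\neq\emptyset$ has probability at least $o(\mu_t,x_t,Z_t)/2$. It occurs at most once in rounds $2,\ldots,\tau$. Therefore $\E\sum_{t=2}^\tau o(\mu_t,x_t,Z_t)\leq2$. We sum \eqref{eq:split} over these rounds and apply \eqref{eq:sumdelta}.
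\end{proof}
\end{lemma}

It remains to choose $\mu_t$ cheaply when $W_t\leq1$. We do this first against a known random opponent. We then remove that knowledge by minimax duality, as in \cite{bubeck}.

Fix the weights at the start of an epoch. The \emph{epoch game} lasts $T$ rounds and has losses in $\{0,1/T,\ldots,1\}^M$. A \emph{pure opponent} consists of a competitor $s$ and a map from past decisions and outcomes to the next context and loss vector. There are finitely many pure opponents.

For a distribution $\sigma$ on them, we define a strategy $S_\sigma$. It mixes the base algorithm with $\mu_t$ as in Algorithm \ref{alg:main}, and uses a guard if $W_t>1$. Otherwise, let $\lambda_t$ be the conditional law under $\sigma$ of the next context and loss vector, given the learner's history in the game. The strategy picks $\mu_t$ with
\begin{align}
g_{\lambda_t}(\mu_t)\leq\gamma,\qquad\max_s\E_{\lambda_t}\delta_C(s,\mu_t,x)\leq\gamma,\label{eq:bayes}
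\end{align}
which is possible because $\Gamma(C)\leq\gamma$. On histories that have probability zero under $\sigma$, it uses a guard.

\begin{lemma}\label{lem:bayes}
Against an opponent drawn from $\sigma$, the expected regret of $S_\sigma$ is at most $V\triangleq2\KR_T+\frac52\gamma T$.
\begin{proof}
By \eqref{eq:W}, both a guard and the choice \eqref{eq:bayes} make the conditional expectation of $W_{t+1}$ at most $e^{-\gamma}W_t$. The initial total weight is at most $2$. By Markov's inequality, the expected number of rounds with $W_t>1$ is at most
\begin{align}
\sum_{k\geq0}2e^{-\gamma k}\leq2(1+\gamma)/\gamma\leq4/\gamma.
\end{align}
In these rounds $g_{\lambda_t}(\mu_t)\leq1$, and in the others $g_{\lambda_t}(\mu_t)\leq\gamma$. Also $g_{\lambda_t}(p_t)\geq0$. So the expected total loss of the distributions $q_t$ exceeds that of the distributions $p_t$ by at most
\begin{align}
\tfrac12\left(\gamma T+4/\gamma\right)\leq\tfrac52\gamma T,
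\end{align}
where we used $\gamma^2T\geq1$.

The coins are fair and independent. Hence the expected regret of the distributions $p_t$ over all rounds is twice the expected regret of the base algorithm on its own rounds. The latter is at most $\KR_T$ against each pure opponent.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:dual}
At the start of each epoch, one can draw $\sigma$ from a finitely supported distribution so that running $S_\sigma$ satisfies the assumption of Lemma \ref{lem:decomp} with $\rho=2\KR_T+4\gamma T$.
\begin{proof}
Let $v_\sigma$ be the vector of expected regrets of $S_\sigma$ against the pure opponents. Suppose that the convex hull of these vectors does not meet the open set of vectors whose coordinates are all below $V+\frac12$. The normal of a separating hyperplane is then nonnegative, and we scale it to a distribution $\sigma$. It satisfies $\ip{\sigma}{v_\sigma}\geq V+\frac12$, which contradicts Lemma \ref{lem:bayes}. So some finite mixture of the strategies $S_\sigma$ has regret at most $V+\frac12$ against every pure opponent.

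We run this mixture on the losses $\phi_t$ rounded down to multiples of $1/T$. Rounding changes the regret by at most $1$. Condition on the past and on the adversary's seed, and continue with zero losses once the epoch ends. Together with $s$, the adversary is then a pure opponent. Finally, $V+\frac32\leq2\KR_T+4\gamma T$ because $\gamma T\geq1$.
\end{proof}
\end{lemma}

Only finitely many weight vectors can occur under this design, so no question of measurability arises.

\subsection{Lower Bound}
We now show that the tracking cost cannot be avoided. The proof compares two instances, in the manner of \cite{pareto,hadiji}. Low regret on the first limits the exploration. The second adds rare large gains where the exploration is weakest.

\begin{lemma}\label{lem:lower}
If $\Phi_T>8$, then $\IR_T\geq\Phi_T/24$, even against i.i.d.\ contexts and losses.
\begin{proof}
Let a learner guarantee expected regret $ID$ for all ranges, and fix $C\in[8,\Phi_T)$. We show that $I\geq C/24$. We may assume $I<C$.

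Since $C<\Phi_T$, we have $\Gamma(C)>C/T$. Choose a law $\lambda$ that witnesses this inequality. In the first instance, the pairs $(x_t,l_t)$ are i.i.d.\ with law $\lambda$. Let $\mu(i)\triangleq\frac1T\sum_t\Pb(i_t=i)$ in this instance. The expected regret against the best decision is $Tg_\lambda(\mu)$, so $g_\lambda(\mu)<C/T$. Therefore some $s$ has $\E_\lambda\delta_C(s,\mu,x)>C/T$.

Let $Z(x)$ attain the maximum in $\delta_C(s,\mu,x)$, and let $h\triangleq\E_\lambda[\bar u(s,x)(Z(x))]$. Then
\begin{align}
h>C/T,\qquad\E_\lambda[o(\mu,x,Z(x))]\leq h/C.\label{eq:h}
\end{align}
Let $\kappa\triangleq C/(2T)$. Independently in each round, set $Y_t=Z(x_t)$ with probability $\kappa/h$, and $Y_t=\emptyset$ otherwise. The second instance has the losses
\begin{align}
l'_t=l_t-(2/\kappa)\one_{Y_t}\in[-2/\kappa,1]^M,
\end{align}
so its range is at most $3/\kappa$.

Call round $t$ a hit if $O_t\cap Y_t\neq\emptyset$. With shared randomness, the two runs have the same decisions and outcomes up to and including the first hit. In the first run, $i_t$ is independent of $(x_t,Y_t)$. A union bound and \eqref{eq:h} give
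\begin{align}
\Pb(\text{some hit})\leq T\,\frac{\kappa}{h}\,\frac{h}{C}=\frac12.
\end{align}
Let $\tau'$ be the first hit, or $T$ if there is none. Then $\E[\tau']\geq T/2$.

In the second instance, $s$ has mean loss at most $1-2=-1$ per round. So does the decision $s^*$ with the least mean loss. Every round has nonnegative conditional expected regret against $s^*$, so we may discard the rounds after $\tau'$. Up to $\tau'$, the learner's losses are nonnegative except at a hit, where the loss is at least $-2/\kappa$. By Wald's identity,
\begin{align}
\E[R_T(s^*)]\geq\E[\tau']-\frac1\kappa\geq\frac T2-\frac{2T}{C}\geq\frac T4.
\end{align}
Hence $I\geq\kappa T/12=C/24$. We let $C$ increase to $\Phi_T$.
\end{proof}
\end{lemma}

\subsection{Minimax Regret Bound}
\begin{theorem}\label{thm:char}
For every problem,
\begin{align*}
\IR_T&\leq12\KR_T+29\max\{\Phi_T,\sqrt T\}+2\log N+4,\\
\IR_T&\geq\max\{\KR_T,\ (\Phi_T-8)/24\}.
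\end{align*}
For a separated problem, $\IR_T\geq\Phi_T/24$. If in addition $T\geq\log^2N$, then, with universal constants,
\begin{align*}
\IR_T=\Theta(\KR_T+\Phi_T).
\end{align*}
\begin{proof}
Lemmas \ref{lem:decomp}, \ref{lem:levels}, \ref{lem:cover} and \ref{lem:dual} give
\begin{align}
\IR_T\leq12\KR_T+27\gamma T+2C+2\log(2N)+2.
\end{align}
Taking the infimum over $C$ proves the upper bound. The lower bound follows from Lemma \ref{lem:lower}.

In a separated problem, repeat the context in which two decisions have disjoint supports. In each round, give the arms in the first support a common fair $\{0,1\}$ loss, and give all other arms the complementary loss. The learner's expected total loss is $T/2$. By Khintchine's inequality, the better of the two decisions has expected total loss at most $T/2-\sqrt{T/8}$. Thus $\KR_T\geq\sqrt{T/8}>1/3$. This covers the case $\Phi_T\leq8$, and it absorbs the additive terms when $T\geq\log^2N$.
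\end{proof}
\end{theorem}

\section{The Price of Invariance}\label{sec:price}
The tracking cost is large when many decisions each occasionally charge an arm that no other decision observes.

\begin{lemma}\label{lem:private}
Suppose that, under some law of the context $x$:
\begin{enumerate}
\item a decision $i_0$ charges only an arm $m_0$, which no other decision charges;
\item there are $J$ other decisions $j$, with sets $Z_j(x)$, such that only $j$ can observe an arm of $Z_j(x)$;
\item for each such $j$, both the mean mass it charges to $Z_j(x)$ and the probability that it observes an arm of $Z_j(x)$ equal $\kappa$.
\end{enumerate}
Then $\IR_T\geq\min\{\sqrt{JT},\kappa T\}/48$.
\begin{proof}
Take this law with the loss $l=\one-\one_{\{m_0\}}$, so that $g_\lambda(\mu)=1-\mu(i_0)$. If $g_\lambda(\mu)\leq J/(2C)$, then some $j$ has $\mu(j)\leq1/(2C)$. For this $j$,
\begin{align}
\E_\lambda\delta_C(j,\mu,x)\geq\kappa-C\mu(j)\kappa\geq\kappa/2.
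\end{align}
Hence $\Gamma(C)\geq\min\{J/(2C),\kappa/2\}$, which gives $\Phi_T\geq\frac12\min\{\sqrt{JT},\kappa T\}$. The problem is separated, so Theorem \ref{thm:char} applies.
\end{proof}
\end{lemma}

\subsection{The Largest Possible Price}
The \emph{click problem} with parameters $(J,\kappa)$ has one context, decisions $0,\ldots,J$ and arms $0,\ldots,J,*$. Decision $0$ charges arm $0$. Decision $j\geq1$ charges arm $j$ with probability $\kappa$ (a click), and arm $*$ otherwise. Arms $0$ and $*$ are always observed. Any other arm is observed only when it is charged.

\begin{lemma}\label{lem:click}
For every $n$, the click problem satisfies
\begin{align*}
\KR_n\leq\min\big\{\sqrt n+\sqrt{8J\kappa n},\ 4\sqrt n+\kappa n\big\}.
\end{align*}
\begin{proof}
We run follow-the-regularized-leader on distributions $y$ over the decisions. We use the regularizer of \cite{audibert} on the coordinates $j\geq1$ and a quadratic on coordinate $0$:
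\begin{align}
\Psi(y)=\frac{y_0^2}{2\eta_0}-\frac2\eta\sum_{j\geq1}\sqrt{y_j}.
\end{align}
The estimates are $\hat l_{t,0}=l_{t,0}-(1-\kappa)l_{t,*}\in[-1,1]$ and $\hat l_{t,j}=l_{t,j}u_{t,j}/y_{t,j}\geq0$. They are unbiased for the mean losses of the decisions, up to the common shift $(1-\kappa)l_{t,*}$.

The standard inequality \cite[Ch.~28]{banditbook} bounds the regret on the estimates by
\begin{align*}
\max\Psi-\min\Psi+\sum_t\big[\ip{y_t-y_{t+1}}{\hat l_t}-B_\Psi(y_{t+1},y_t)\big],
\end{align*}
where $B_\Psi$ is the Bregman divergence. Coordinate $0$ contributes at most $\eta_0/2$ to each bracket. With $d=\sqrt{y_{t,j}}-\sqrt{y_{t+1,j}}$, coordinate $j\geq1$ contributes at most
\begin{align}
2d\sqrt{y_{t,j}}\,\hat l_{t,j}-\frac{d^2}{\eta\sqrt{y_{t,j}}}\leq\eta\,y_{t,j}^{3/2}\,\hat l_{t,j}^{\,2}.
\end{align}
The conditional mean of the right side is at most $\eta\kappa\sqrt{y_{t,j}}$. Since $\sum_{j\geq1}\sqrt{y_j}\leq\sqrt J$,
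\begin{align}
\KR_n\leq\frac1{2\eta_0}+\frac{\eta_0n}2+\frac{2\sqrt J}\eta+\eta\kappa n\sqrt J.
\end{align}
Optimizing $\eta_0$ and $\eta$ gives the first bound. For the second, we run the same algorithm on decisions $0$ and $1$ only. In each round, the mean loss of decision $1$ is within $\kappa$ of that of every $j\geq1$.
\end{proof}
\end{lemma}

We call $r:[1,\infty)\to[1,\infty)$ a \emph{rate} if $r(1)=1$, $r(n)/\sqrt n$ is nondecreasing and $r(n)/n$ is nonincreasing. Then $n^2/r(n)$ is continuous and strictly increasing, so a unique real $n_T\in[1,T]$ satisfies
\begin{align}
n_T^2=T\,r(n_T).
\end{align}
For $r(n)=n^\beta$ with $\beta\in[1/2,1]$, we have $n_T=T^{1/(2-\beta)}$. For $r(n)=\min\{n,\sqrt{Kn}\}$ with $1\leq K\leq T$, we have $n_T=K^{1/3}T^{2/3}$.

\begin{theorem}\label{thm:price}
Let $r$ be a rate and $T$ a horizon.
\begin{enumerate}
\item Every problem with $\KR_n\leq c\,r(n)$ for all $n$ satisfies $\IR_T\leq(14c+15)\,n_T$.
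\item Some problem with $\KR_n\leq5r(n)$ for all $n$ satisfies $\IR_T\geq n_T/48$.
\end{enumerate}
\begin{proof}
For the first part, use Theorem \ref{thm:blind} with $n=\lceil n_T\rceil\leq2n_T$. We have $T/n\leq Tr(n)/n\leq Tr(n_T)/n_T=n_T$, which gives the bound.

For the second part, take the click problem with
\begin{align}
\kappa=\frac{r(n_T)}{n_T}=\frac{n_T}T,\qquad J=\lceil r(n_T)\rceil\leq2r(n_T).
\end{align}
If $n\leq n_T$, then $\kappa n\leq r(n)$. If $n\geq n_T$, then
\begin{align}
\sqrt{8J\kappa n}\leq4r(n_T)\sqrt{n/n_T}\leq4r(n).
\end{align}
Since $\sqrt n\leq r(n)$, Lemma \ref{lem:click} gives $\KR_n\leq5r(n)$ in both cases. Lemma \ref{lem:private} applies with $Z_j=\{j\}$, and $\sqrt{JT}\geq n_T=\kappa T$.
\end{proof}
\end{theorem}

\subsection{Feedback Graphs}
We now let the contexts be all undirected graphs on the $M$ arms with independence number at most $\alpha$. This is the uninformed setting of \cite{alon}. By \cite{alon,audibert}, against adaptive adversaries,
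\begin{align}
\KR_T=O\big(\min\{\sqrt{\alpha T\log M},\sqrt{MT}\}\big).\label{eq:known}
\end{align}

\begin{theorem}\label{thm:graph}
Let $2\leq\alpha\leq M$ and $T\geq\alpha\max\{1,\log^3M\}$. Then, with universal constants,
\begin{align*}
\IR_T=\Theta(F),\qquad F\triangleq\min\{\alpha^{1/3}T^{2/3},\sqrt{MT}\}.
\end{align*}
\begin{proof}
For the lower bound, let
\begin{align}
k=\alpha-1,\qquad J=\big\lfloor\min\{M-1,(k^2T)^{1/3}\}\big\rfloor\geq k.
\end{align}
Fix $J$ candidate arms other than arm $1$. The random graph isolates a uniformly random set of $k$ candidates and joins all remaining arms in one clique. Its independence number is $\alpha$. Let $Z_j(x)=\{j\}$ if candidate $j$ is isolated, and $Z_j(x)=\emptyset$ otherwise.

Lemma \ref{lem:private} applies with $i_0=1$ and $\kappa=k/J$. Since $J^3\leq k^2T$, we have $\kappa T\geq\sqrt{JT}$. Moreover, $J\geq\frac14\min\{M,(\alpha^2T)^{1/3}\}$, so $\sqrt{JT}\geq F/2$. Thus $\IR_T\geq F/96$.

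For the upper bound, we show that $\Phi_T\leq F$. Let $\mathcal N(s)$ be the closed neighborhood of $s$ in a graph $x$. For every $\nu$ and $C'>0$,
\begin{align}
\delta_{C'}(s,\nu,x)=\big(1-C'\nu(\mathcal N(s))\big)_+.
\end{align}
Let $U$ be the set of $s$ for which this is positive. We bound its mass as in \cite{lykouris}. A maximal independent subset of $U$ has at most $\alpha$ elements, and their neighborhoods cover $U$. Hence
\begin{align}
\sum_s\nu(s)\delta_{C'}(s,\nu,x)\leq\nu(U)\leq\alpha/C'.
\end{align}
Fix $\lambda$. The minimax theorem, applied to the pair $(\mu,\nu)$, now gives a $\mu_0$ with $\max_s\E_\lambda\delta_{C'}(s,\mu_0,x)\leq\alpha/C'$.

Take $C'=F^2/T$. If $F=\alpha^{1/3}T^{2/3}$, then $\alpha/C'=F/T$. Otherwise $C'=M$, and we instead take $\mu_0$ uniform, which leaves no uncovered mass. Let $\mu$ follow $\mu_0$ with probability $F/T\leq1$, and select a minimizer of $\ell_\lambda$ otherwise. Then $g_\lambda(\mu)\leq F/T$ and $\delta_F(s,\mu,x)\leq\delta_{C'}(s,\mu_0,x)$. So $\Gamma(F)\leq F/T$ and $\Phi_T\leq F$.

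The condition on $T$ and \eqref{eq:known} give $\KR_T=O(F)$ and $\log M\leq\sqrt T\leq F$. Theorem \ref{thm:char} completes the proof.
\end{proof}
\end{theorem}

\section{Discussions and Conclusion}\label{sec:conc}
\begin{corollary}
Suppose that each of $N$ experts recommends one of $M$ arms in every round, where $3\leq M\leq N$. The learner commits to an expert, and then sees all recommendations and the loss of the arm it followed. For $T\geq M\log^3N$, we have $\KR_T=O(\sqrt{MT\log N})$, but
\begin{align*}
\IR_T=\Theta\big(\min\{M^{1/3}T^{2/3},\sqrt{NT}\}\big).
\end{align*}
\begin{proof}
Joining the experts that agree gives a feedback graph with independence number at most $M$. So the upper bounds follow from \eqref{eq:known} and Theorem \ref{thm:graph}.

For the lower bound, let $k=M-2\geq M/3$ and $J=\lfloor\min\{N-1,(k^2T)^{1/3}\}\rfloor$. Expert $1$ recommends arm $1$. Among $J$ other fixed experts, a uniformly random set of $k$ recommends the distinct arms $3,\ldots,M$. All remaining experts recommend arm $2$. Lemma \ref{lem:private} applies with $\kappa=k/J$ and gives $\IR_T\geq\sqrt{JT}/48$.
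\end{proof}
\end{corollary}

\begin{remark}
For $\alpha=2$, the hard graphs are complete except for one isolated arm. With a known range, they allow regret $O(\sqrt{T\log M})$. Without it, the regret has order $D\sqrt{MT}$ once $T\geq M^3$, as if there were no side observations. This differs from the $T^{2/3}$ rate for weakly observable graphs \cite{beyond}, since here every arm reveals its own loss. It also shows how to read Theorem \ref{thm:price}. The larger exponent concerns bounds that are uniform over problems. For a fixed problem and large $T$, the price appears in the factor multiplying $\sqrt T$.
\end{remark}

\begin{remark}
The price vanishes if each graph is shown before the selection. Lemmas \ref{lem:decomp} and \ref{lem:levels} are unchanged. Taking $\mu_t$ uniform on a maximal independent set gives $\E[L(z)]\leq\alpha/\epsilon$. With $\epsilon=\sqrt{\alpha/T}$, the regret is $O(D\sqrt{\alpha T\log M})$. When the graph is shown afterwards, Theorem \ref{thm:blind} with Exp3-SET gives a polynomial-time algorithm with regret $O(D(\alpha\log M)^{1/3}T^{2/3})$.
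\end{remark}

\begin{remark}
The two ends of the range play different roles. If $B$ is known, we set $\psi_t=B$ and $\epsilon=0$. The lag is then zero, and Lemma \ref{lem:decomp} gives regret $D(6\KR_T+2)$ in every problem. Knowing $A$ does not remove the tracking cost, because both instances in Lemma \ref{lem:lower} have $A=1$. A related asymmetry for bandits appears in \cite{hadiji}.
\end{remark}

\begin{remark}
Our model allows every loss vector in the range. It does not cover constrained classes, such as convex losses, which clipping need not preserve. Nor does it cover Markov decision processes with unknown transitions. The design behind Theorem \ref{thm:char} is obtained by duality, and we do not claim that it is computationally efficient.
\end{remark}

In conclusion, the price of translation and scale invariance is the cost of keeping the running minimum close to the losses of every competitor. For experts and multi-armed bandits, this cost is no larger than the known-range regret. With other feedback it can raise the rate $T^\beta$ to $T^{1/(2-\beta)}$, and never further.

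\end{document}
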